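# Cochran–Mantel–Haenszel Scanning Is Omnibus Exactly When the Windows Share Strata of Size at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cochran–Mantel–Haenszel (CMH) test adds signed associations across strata, so it can miss a dependence whose direction changes with the conditioning variable. We ask whether this cancellation can occur in all windows of a multiscale scan at once, and answer the question for every fixed stratum size $\eta$. If the windows share one stratification and $\eta\ge4$, every conditional dependence makes the CMH statistic diverge in some $4\times4$ subtable. No assumption on sign, smoothness or the dimension of the conditioning variable is needed. The conclusion fails if $\eta\le3$. It also fails for every $\eta$ if strata are rebuilt within each window: we construct a smooth alternative whose association cancels in every window. Such alternatives obey a Stein-type identity, which rules them out for discrete covariates and randomized treatments. Finally, for $\eta=4$, a fixed contrast of nine CMH numerators estimates the mean squared conditional covariance. This gives an omnibus scan with the best detection rate available from unlabeled strata of fixed size.

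## 1 Introduction

A standard way to test the conditional independence (CI) of $X$ and $Y$ given $Z$ is to group observations with similar values of $Z$ and combine the evidence from the groups. The CMH test (Cochran, 1954; Mantel and Haenszel, 1959) does so by adding signed covariances. It therefore works with very small strata, but positive association in some strata can cancel negative association in others. The companion estimators likewise converge to weighted averages of the stratum effects (Noma and Nagashima, 2016).

Kang, Mao and Ma (2026), building on Ma and Mao (2019), extend the test to continuous variables. They form strata of bounded size with a $k$-d tree and run CMH tests in dyadic windows of the $(X,Y)$ space. They prove consistency when, in some window, the conditional log odds ratio has one sign for all values of $Z$. Their proof also requires smoothness and stratum diameters $o(n^{-1/2})$.

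The known remedies for cancellation change the statistic. One can weight residual products by functions of $Z$ (Scheidegger et al., 2022), use nearest neighbors (Azadkia and Chatterjee, 2021), or estimate a squared distance from independence in each stratum (Canonne et al., 2018; Neykov et al., 2021; Kim et al., 2022). Chen et al. (2026) show that strata of size two can compete with an oracle likelihood ratio test, when the statistic may use $Z$ and be tailored to the alternative.

We ask whether scanning is itself a remedy. To escape a scan, a dependence must cancel in every window, and these are infinitely many constraints. Can they all hold when CI fails?

The answer turns on how the strata are formed. The factorization theorem of Kang et al. uses one stratification for all windows, while their algorithm builds a new one inside each window. We show that the two designs detect different alternatives. With shared strata of size at least four, cancellation in all subtables is impossible. With window-specific strata it is possible, whatever their size. The reason is that a shared stratum places a random number of observations in a window. The CMH statistic divides by this number, and its mean thereby acquires information about the squared covariance.

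Four is the degree of the squared covariance, as in the unbiased estimator of Canonne et al. (2018). Our contribution is to show that ordinary signed CMH statistics already determine this quantity, and to identify the designs for which they do not. We also prove that window-specific strata detect every dependence when $Z$ is discrete or $X$ is randomized. Our main consistency result needs no regularity in $Z$. Level control does need an assumption, which is unavoidable (Shah and Peters, 2020; Sutherland, 2026).

## 2 Method

We observe $n$ iid copies of $(X,Y,Z)\in(0,1]^2\times\mathbb R^d$. Let $\mathcal P$ be the set of laws for which $(X,Y)$ has a Lebesgue density $q_z$ given $Z=z$, and let $\mathcal P_0\subset\mathcal P$ consist of those satisfying CI. The law of $Z$ is arbitrary. A discrete $X$ or $Y$ is covered by spreading its values over disjoint intervals with independent noise. Following Kang et al., a law is *jointly smooth* if $z\mapsto q_z$ is Lipschitz in Hellinger distance on the range of $Z$. Proofs are in the Supplementary Materials.

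### 2.1 Windows and strata

**Definition 1 (Windows).** A *window* $W=(f_0,f_1;g_0,g_1)$ consists of nonnegative measurable functions with $f_0+f_1\le1$ and $g_0+g_1\le1$. An observation is assigned to row $a$ with probability $f_a(X)$ and, independently, to column $b$ with probability $g_b(Y)$. It is retained if it receives both a row and a column.

- A *subtable* is a window whose four functions are indicators of unions of dyadic intervals of a common length $2^{-k}$.
- A *$4\times4$ subtable* uses at most four of these intervals on each axis.
- A *rectangle* has two adjacent intervals as rows and two adjacent intervals as columns.

Thus a subtable arises from the $2^k\times2^k$ table by deleting some rows and columns and merging the others into a $2\times2$ table.

Fix $\eta\ge2$. To stratify $N$ observations, keep the first $\eta T$, where $T=\lfloor N/\eta\rfloor$. Split a node holding $k\eta$ observations, $k\ge2$, by sorting on one coordinate of $Z$ and sending the first $\lfloor k/2\rfloor\eta$ to the left. The coordinate cycles with depth, and ties are broken by index. This is the MEDTREE procedure of Kang et al., rounded so that all leaves have size exactly $\eta$. The *common* stratification applies it once to the whole sample. The *window-specific* stratification applies it to the observations retained by each window.

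Let $n_{ab}$ be the retained counts in a stratum $S$, with $+$ denoting summation. The CMH statistic is $M_n=U_n/\sqrt{V_n}$, where
$$
U_n=\sum_S\frac{n_{00}n_{11}-n_{01}n_{10}}{n_{++}},\qquad
V_n=\sum_S\frac{n_{0+}n_{1+}n_{+0}n_{+1}}{n_{++}^2(n_{++}-1)}.
$$
Strata with $n_{++}\le1$ contribute zero, and $0/0=0$. The population table of a window, its mass and its determinant are
$$
p_{ab}(z)=\mathbb E[f_a(X)g_b(Y)\mid Z=z],\qquad m=p_{++},\qquad D=p_{00}p_{11}-p_{01}p_{10}.
$$
We omit the argument $Z$ inside expectations. Define
$$
\Delta_\eta(W)=\mathbb E[D\,w_\eta(m)],\qquad
w_\eta(m)=\frac1\eta\sum_{j=2}^{\eta}\binom\eta j(-m)^{j-2}=\frac1m-\frac{1-(1-m)^\eta}{\eta m^2},\tag{1}
$$
and $\Delta_\infty(W)=\mathbb E[D/m]$.

**Theorem 1 (Limit of the CMH numerator).** *For every $P\in\mathcal P$ and every window, in probability,*
$$
\frac{U_n}{n}\to
\begin{cases}\Delta_\eta(W)&\text{with common strata},\\ (1-1/\eta)\,\Delta_\infty(W)&\text{with window-specific strata}.\end{cases}
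$$
*If the limit is nonzero, then $|M_n|\ge c\sqrt n$ with probability tending to one, for some $c>0$.*

The weights are positive. Theorem 1 therefore gives consistency in any window where $D$ has one sign and is not almost surely zero, without smoothness or diameter conditions. Since $|D|\le m^2/4$, we also have $|\Delta_\eta-\Delta_\infty|\le1/(4\eta)$. In this sense window-specific strata behave like infinitely large common strata.

### 2.2 Which designs are omnibus

Call a scan *omnibus* if every $P\in\mathcal P\setminus\mathcal P_0$ makes $|M_n|$ diverge in one of its windows. Dyadic windows split at their midpoints are too few. Let $r=1$ on $(0,1/2]$ and $r=-1$ elsewhere, and take
$$
Z\sim\mathrm{Unif}[-1,1],\qquad q_z(x,y)=1+\epsilon z\,r(x)r(y),\qquad 0\le\epsilon\le1/2.\tag{2}
$$
In the root window, $m=1$ and $D=\epsilon z/4$ has mean zero. In every other dyadic window, $q_z$ depends on at most one variable, so $D=0$. Once all subtables are allowed, the outcome depends on the strata.

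**Theorem 2 (Omnibus designs).**

1. *With common strata and $\eta\ge4$, every $P\in\mathcal P\setminus\mathcal P_0$ has a $4\times4$ subtable with $\Delta_\eta(W)\ne0$. The scan over these subtables is omnibus.*
2. *With common strata and $\eta\le3$, or with window-specific strata and any $\eta$, no scan is omnibus. There is a jointly smooth $P\in\mathcal P\setminus\mathcal P_0$ with $d=2$ such that, in every window, the limit in Theorem 1 is zero and $M_n=O_P(1)$.*

The positive part rests on a short identity. For dyadic $x,y\in(0,1)$, put $A=(0,x]$, $B=(0,y]$ and
$$
u=P(X\in A\mid Z),\qquad v=P(Y\in B\mid Z),\qquad \delta=\operatorname{Cov}(1_A(X),1_B(Y)\mid Z).
$$
CI holds if and only if $\mathbb E\delta^2=0$ for all such $x,y$. The window $W_{s,t}=(s1_A,1_{A^c};t1_B,1_{B^c})$ thins one row and one column. With $\sigma=1-s$ and $\tau=1-t$, it has
$$
D=st\,\delta,\qquad m=(1-\sigma u)(1-\tau v)+\sigma\tau\delta.\tag{3}
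$$
The coefficient of $\sigma\tau$ is $uv+\delta$ in $m$ and $4uv+2\delta$ in $m^2$. Hence
$$
\partial_\sigma\partial_\tau\,\mathbb E[\delta(4m-m^2)]\Big|_{\sigma=\tau=0}=2\,\mathbb E\delta^2.\tag{4}
$$
The polynomial $w_\eta$ contains both $m$ and $m^2$ exactly when $\eta\ge4$, and thinning a whole window separates its powers. The weight $1/m$ is homogeneous, so the same thinning gives no new information.

Rectangles also suffice if the stratification may vary. One can vary the stratum size, or build strata of size four on a rectangle enclosing the one being tested.

**Theorem 3 (Rectangular windows).** *Suppose the densities $q_z$ are continuous on $[0,1]^2$ and uniformly bounded away from zero and infinity. Each of the following implies CI:*

1. *$\Delta_\eta(W)=0$ for all rectangles $W$ and all $\eta\ge2$.*
2. *For every $R=(0,x]\times(0,y]$, the law conditioned on $(X,Y)\in R$ has $\Delta_4(W)=0$ for all rectangles $W$ inside $R$.*

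The alternatives missed by window-specific strata are strongly constrained. The constraint involves the propensity score $u$.

**Theorem 4 (Structure of undetected alternatives).** *Suppose $\Delta_\infty(W)=0$ for all subtables. For all dyadic $x,y$ we have $\mathbb E[\delta\mid u]=0$ and, for every Borel $E\subset[0,1]$,*
$$
\mathbb E\big[\delta^2\,1\{u\in E\}\big]=\int_E\mathbb E\big[\delta v\,1\{u>a\}\big]\,da.\tag{5}
$$
*Consequently $\delta=0$ almost surely if the law of $u$ is singular with respect to Lebesgue measure, or if $v$ is a function of $u$.*

The window-specific scan over subtables thus detects every dependence when $P_{X\mid Z}$ takes countably many values. This covers discrete $Z$, and simple or stratified randomization of $X$. The same holds if both conditional margins depend on one scalar index of $Z$, with each $u$ strictly monotone in that index. The association itself may vary arbitrarily with $Z$.

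### 2.3 An omnibus CMH scan

Take common strata with $\eta=4$, so that $w_4(m)=3/2-(4m-m^2)/4$. Enumerate the dyadic points as $(x_j,y_j)$, $j\ge1$, and attach to each the nine windows $W_{s,t}$ with $s,t\in\{1/3,2/3,1\}$. Fix $\alpha\in(0,1)$ and any sequence $J_n\to\infty$. The test $\psi_n$ rejects if, for some $j\le J_n$ and one of its nine windows,
$$
|U_n|>\sqrt{n\log\{18j(j+1)/\alpha\}}.
$$
Write $B_n=\sum_S\operatorname{diam}\{Z_i:i\in S\}^2$.

**Theorem 5 (Level, consistency and detection rate).** *With $(c_1,c_2,c_3)=(1,-2,1)$,*
$$
\mathbb E\delta^2=-\frac{81}{2}\sum_{i,l=1}^3c_ic_l\,\Delta_4(W_{i/3,\,l/3}).\tag{6}
$$

1. *If $P\in\mathcal P_0$ is jointly smooth and $B_n=o_P(\sqrt n)$, then $\limsup\mathbb E\psi_n\le\alpha$.*
2. *For every $P\in\mathcal P\setminus\mathcal P_0$, $\mathbb E\psi_n\to1$.*
3. *The power also tends to one along jointly smooth alternatives with a common Lipschitz constant, provided $B_n=O_P(\sqrt n)$ and $\sqrt n\,\mathbb E\delta^2\to\infty$ at a fixed dyadic point.*
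4. *This rate is sharp. Consider any test that sees only the unordered collection of common strata of a fixed size, each as an unordered collection of $(X,Y)$ pairs. Under (2) with $\sqrt n\,\epsilon_n^2\to0$, its rejection probability differs by $o(1)$ from that under $\epsilon=0$.*

In (2), $\mathbb E\delta^2=\epsilon^2/48$ at $(1/2,1/2)$, so parts 3 and 4 match. Part 4 applies to every CMH scan with common strata of fixed size. The condition on $B_n$ in part 1 follows from the diameter condition $o(n^{-1/4})$ that Kang et al. use for level control. The one in part 3 is automatic when $d\le2$ and $Z$ lies in a fixed bounded set.

## 3 Examples: dependence that cancels in every window

Both alternatives in Theorem 2(2) have the form
$$
q_z(x,y)=\sum_{j,l=\pm1}\pi_{jl}(z)\{1+j\varphi(x)\}\{1+l\varphi(y)\},\qquad\varphi(x)=x-\tfrac12,\tag{7}
$$
where $\pi(z)$ is a $2\times2$ probability table. Here $q_z\ge1/4$, and $q_z$ is a product density if and only if $\det\pi(z)=0$.

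### 3.1 Example 1: strata of size two or three

Let $Z$ be uniform on $[-1/2,1/2]^2$ and $\pi_{jl}=(1+jz_1+lz_2)/4$. Then
$$
q_z(x,y)=1+z_1\varphi(x)+z_2\varphi(y),\qquad\det\pi=-z_1z_2/4.
$$
This failure is not special to the CMH statistic. Three pairs drawn at the same unobserved $Z$ have joint density
$$
1+\tfrac1{12}\sum_{i<i'}\{\varphi(x_i)\varphi(x_{i'})+\varphi(y_i)\varphi(y_{i'})\}.
$$
The same density arises under CI, when $q_Z$ is chosen uniformly from the four densities $1\pm\varphi(x)/\sqrt6$ and $1\pm\varphi(y)/\sqrt6$.

### 3.2 Example 2: window-specific strata

For $\rho=\pm1/20$ and $\omega\in(-1,1)^2$, set
$$
\pi_{jl}=\frac{(1+\rho jl)(1+j\omega_1)(1+l\omega_2)}{4(1+\rho\omega_1\omega_2)},\qquad
H_\rho(\omega)=\partial_{\omega_1}^2\partial_{\omega_2}^2\,\frac{(1-\omega_1^2)(1-\omega_2^2)}{1+\rho\omega_1\omega_2}.
$$
We show in Section S1.2 that $1<H_\rho<7$. Draw $(\rho,\omega)$ with density proportional to $(1+\rho\omega_1\omega_2)H_{-\rho}(\omega)$, and put $Z=(\omega_1+40\rho,\omega_2)$.

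Then $Z$ has a bounded density on two separated squares. The odds ratio of $\pi$ is $(21/19)^2$ on one square and its reciprocal on the other. Their contributions to $\Delta_\infty$ cancel exactly in every window. Common strata of any size $\eta\ge4$ detect this alternative, but the signal $|\Delta_\eta(W)|$ is at most $1/(4\eta)$ in all windows.

## 4 Concluding remarks

The sign restriction of a single CMH test need not carry over to a CMH scan. Sharing strata of size four across sufficiently many windows removes it. Rebuilding the strata in each window keeps them fully populated, but loses the variation in their counts on which identity (4) relies.

The constant in (6) is large, so a direct fourth-order statistic is likely to be preferable when sign changes are the main concern. Under smoothness, growing strata permit faster rates with such statistics (Neykov et al., 2021). Our negative results concern each fixed window, and do not exclude procedures that combine fluctuations from a growing number of windows. We have not determined whether rectangles alone are omnibus with a single common stratification of fixed size $\eta\ge4$.

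## Supplementary Materials

## S1 Proofs of the results in the main text

### S1.1 Proof of Theorem 1

For a function $p$ of $z$, let $\operatorname{osc}_Sp=\max_{i,i'\in S}\|p(Z_i)-p(Z_{i'})\|_1$ and $R_n=\sum_S(\operatorname{osc}_Sp)^2$. The first lemma combines the classical crossing bound for $k$-d trees (Lee and Wong, 1977) with an approximation argument in the style of Stone (1977).

**Lemma S1.** *For bounded measurable $p$, $\mathbb ER_n=o(n)$. If $Z$ is bounded, then $B_n=O(n^{1-1/d})$ deterministically.*

*Proof.* Say that a node is cut at $(j,a)$ if it contains a point with $z_j\le a$ and a point with $z_j>a$. Only cut nodes have cut children. A node split on coordinate $j$ has at most one cut child. The tree has depth $\ell=\lceil\log_2T\rceil$, and at least $\lfloor\ell/d\rfloor$ levels use coordinate $j$. Hence at most $2^{\ell-\lfloor\ell/d\rfloor}\le4T^{1-1/d}$ strata are cut at $(j,a)$.

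For bounded $Z$, integrating over $a$ and summing over $j$ bounds the sum of the diameters by $O(T^{1-1/d})$. The diameters are bounded, so the claim on $B_n$ follows.

Given $\varepsilon>0$, choose a finite linear combination $\tilde p$ of indicators of boxes $\prod_j(a_j,b_j]$ with $\mathbb E\|p-\tilde p\|_1\le\varepsilon$. It is constant on all but $O(T^{1-1/d})$ strata. Therefore
$$
\mathbb E\sum_S\operatorname{osc}_Sp\le\mathbb E\sum_S\operatorname{osc}_S\tilde p+n\,\mathbb E\|p-\tilde p\|_1\le o(n)+n\varepsilon.
$$
The oscillations are bounded, so $\mathbb ER_n=o(n)$. ∎

*Common strata.* Label each observation by its cell, or as not retained. Given $\mathbf Z=(Z_1,\dots,Z_n)$, the labels are independent, with cell probabilities $p(Z_i)$. Let $\kappa_S$ be a fixed symmetric function of the $\eta$ labels in $S$. Its conditional mean is a symmetric polynomial $h$ in the $\eta$ tables. Put $\bar h(p)=h(p,\dots,p)$.

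Expand both $h(p(Z_i):i\in S)$ and $\eta^{-1}\sum_{i\in S}\bar h(p(Z_i))$ about the average table in $S$. The constant terms agree, and the linear terms vanish by symmetry. Thus
$$
\Big|\sum_S\mathbb E[\kappa_S\mid\mathbf Z]-\frac1\eta\sum_{i\le\eta T}\bar h(p(Z_i))\Big|\le CR_n,\tag{S1}
$$
where $C$ depends only on $\kappa$. The $\kappa_S$ are bounded and conditionally independent, and the $\bar h(p(Z_i))$ are bounded and iid. Chebyshev's inequality gives, uniformly over laws and windows,
$$
\sum_S\kappa_S=\frac n\eta\,\mathbb E\bar h(p)+O(R_n)+O_P(\sqrt n).\tag{S2}
$$

Take $\kappa_S$ to be the summand of $U_n$. For iid labels and $k\ge1$, its mean given $n_{++}=k$ is $(k-1)D/m^2$. Since $n_{++}\sim\mathrm{Bin}(\eta,m)$,
$$
\bar h(p)=\frac D{m^2}\{\eta m-1+(1-m)^\eta\}=\eta Dw_\eta(m).
$$
Consequently
$$
U_n=n\Delta_\eta(W)+O(R_n)+O_P(\sqrt n),\tag{S3}
$$
and Lemma S1 gives the first limit.

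*Window-specific strata.* The case $\mathbb Em=0$ is trivial. Otherwise, condition on the set of retained indices, whose size $N$ satisfies $N/n\to\mathbb Em$. The retained observations are iid. Their covariate has law $m\,dP_Z/\mathbb Em$, and their table is $p/m$, with mass one and determinant $D/m^2$. Applying (S3) and Lemma S1 to them gives $U_n/N\to w_\eta(1)\Delta_\infty(W)/\mathbb Em$. Here $w_\eta(1)=1-1/\eta$.

Finally, a stratum with $n_{++}=k\ge2$ contributes at most $k^2/\{16(k-1)\}\le k/8$ to $V_n$. Also, $V_n=0$ implies $U_n=0$. Hence $|M_n|\ge|U_n|\sqrt{8/n}$. ∎

### S1.2 Proof of Theorem 2

Fix dyadic $x,y$. For $\mathbf s,\mathbf t\in[0,1]^2$, let $W_{\mathbf s,\mathbf t}=(s_01_A,s_11_{A^c};t_01_B,t_11_{B^c})$. For large $k$, form a random subtable $W^k$ from the intervals of length $2^{-k}$. Keep each interval in $A$ with probability $s_0$ and put it in row 0. Keep each interval in $A^c$ with probability $s_1$ and put it in row 1. Choose the columns likewise, making all choices independently. Let $\mathbb E^*$ denote expectation over these choices.

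**Lemma S2.** *For $2\le\eta\le\infty$, $\mathbb E^*\Delta_\eta(W^k)\to\Delta_\eta(W_{\mathbf s,\mathbf t})$ as $k\to\infty$.*

*Proof.* Fix $z$. Each cell probability of $W^k$ is a sum of terms $e_Ie'_JP(X\in I,Y\in J\mid z)$, where $e_I,e'_J$ indicate the intervals kept. Its mean is the corresponding cell probability of $W_{\mathbf s,\mathbf t}$. Two terms are independent unless they share $I$ or $J$, so its variance is at most
$$
\sum_IP(X\in I\mid z)^2+\sum_JP(Y\in J\mid z)^2.
$$
This tends to zero because the conditional margins have no atoms. Both $Dw_\eta(m)$ and $D/m$ are bounded continuous functions of the table. Bounded convergence finishes the proof. ∎

*Part 1.* Suppose $4\le\eta<\infty$ and $\Delta_\eta$ vanishes on all $4\times4$ subtables. As a function of the binary variables $e_I,e'_J$, the quantity $\Delta_\eta(W^k)$ has a unique multilinear expansion
$$
\sum_{\mathcal I,\mathcal J}c_{\mathcal I\mathcal J}\prod_{I\in\mathcal I}e_I\prod_{J\in\mathcal J}e'_J.
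$$
By (1), only terms with $|\mathcal I|,|\mathcal J|\le\eta$ occur. By Möbius inversion, $c_{\mathcal I\mathcal J}$ is a signed sum of values of $\Delta_\eta$ on subtables that use only intervals from $\mathcal I$ and $\mathcal J$. It is therefore zero when $|\mathcal I|,|\mathcal J|\le4$.

So $\mathbb E^*\Delta_\eta(W^k)$ is a polynomial in $(\mathbf s,\mathbf t)$ with no terms of bidegree $(3,3)$ or $(4,4)$. Its degree is bounded in $k$, so the pointwise convergence in Lemma S2 implies convergence of coefficients. The limit is
$$
\Delta_\eta(W_{\mathbf s,\mathbf t})=\frac{s_0s_1t_0t_1}{\eta}\sum_{j=2}^\eta(-1)^j\binom\eta j\,\mathbb E[\delta m^{j-2}].
$$
Since $m$ is bilinear in $(\mathbf s,\mathbf t)$, the $j$th term has bidegree $(j,j)$. The terms $j=3,4$ give $\mathbb E[\delta m]=\mathbb E[\delta m^2]=0$ for all $\mathbf s,\mathbf t$. Now (4) yields $\mathbb E\delta^2=0$. As $x,y$ were arbitrary, CI holds. Theorem 1 then gives the omnibus property.

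*Part 2.* Consider a law of the form (7). If one of the four functions of $W$ vanishes almost everywhere, then $U_n=M_n=0$. Otherwise define the matrices with positive entries
$$
F_{aj}=\int f_a(1+j\varphi),\qquad G_{bl}=\int g_b(1+l\varphi).
$$
Then $p=F\pi G^{\top}$, so
$$
D=\det F\,\det G\,\det\pi,\qquad m=\sum_{j,l}F_{+j}G_{+l}\pi_{jl}.\tag{S4}
$$

*Showing $\Delta_2=\Delta_3=0$ in Example 1.* Here $D$ is a multiple of $z_1z_2$, while $w_2(m)=1/2$ and $w_3(m)=1-m/3$ are affine in $z$. The claim follows from $\mathbb EZ_1Z_2=\mathbb EZ_1^2Z_2=\mathbb EZ_1Z_2^2=0$.

*Showing that Example 2 is a probability law.* Expanding the denominator gives
$$
H_\rho(\omega)=\sum_{k\ge0}(-\rho)^kh_k(\omega_1)h_k(\omega_2),\qquad h_k(a)=(a^{k+2}-a^k)''.
$$
We have $h_0=2$. On $[-1,1]$ the terms $(a^{k+2})''$ and $(a^k)''$ never have opposite signs, so $|h_k|\le(k+1)(k+2)$. The series $\sum_{k\ge1}(k+1)^2(k+2)^2\,20^{-k}$ has first term $9/5$ and successive ratios at most $1/5$. Hence $|H_\rho-4|\le9/4$.

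*Showing $\Delta_\infty=0$ in Example 2.* Substitute $\omega_i=\tanh\xi_i$ and define
$$
K_\rho(\xi)=\frac1{\cosh\xi_1\cosh\xi_2+\rho\sinh\xi_1\sinh\xi_2},\qquad \mathcal L=(1-\partial_{\xi_1}^2)(1-\partial_{\xi_2}^2).
$$
Then
$$
\pi_{jl}=\tfrac14(1+\rho jl)\,e^{j\xi_1+l\xi_2}K_\rho(\xi),\qquad\det\pi=\tfrac14\rho K_\rho(\xi)^2.
$$
In one variable, direct differentiation gives
$$
(1-\partial_\xi^2)\{\operatorname{sech}\xi\cdot g(\omega)\}=-\operatorname{sech}^3\xi\cdot\partial_\omega^2\{(1-\omega^2)g(\omega)\}.
$$
Using this in both variables shows that $\mathcal LK_\rho=\operatorname{sech}^3\xi_1\operatorname{sech}^3\xi_2\,H_\rho$. Since $d\omega_i=\operatorname{sech}^2\xi_i\,d\xi_i$, the density of $(\rho,\xi)$ is proportional to $\mathcal LK_{-\rho}(\xi)/K_\rho(\xi)$.

Choose $\zeta\in\mathbb R^2$ with $F_{+j}\propto e^{j\zeta_1}$ and $G_{+l}\propto e^{l\zeta_2}$. By (S4), $m\propto K_\rho(\xi)/K_\rho(\xi+\zeta)$, so $D/m$ is a constant multiple of $\rho K_\rho(\xi)K_\rho(\xi+\zeta)$. These constants depend only on $W$. Thus $\Delta_\infty(W)$ is a multiple of $I_{1/20}-I_{-1/20}$, where
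$$
I_\rho=\int_{\mathbb R^2}\mathcal LK_{-\rho}(\xi)\,K_\rho(\xi+\zeta)\,d\xi.
$$
The functions $K_{\pm\rho}$ and their derivatives decay exponentially, so integration by parts moves $\mathcal L$ to the second factor. Both $K_{-\rho}$ and $\mathcal LK_\rho$ are invariant under $\xi\mapsto-\xi$. The substitution $\xi\mapsto-\xi-\zeta$ then gives
$$
I_\rho=\int K_{-\rho}(\xi)\,\mathcal LK_\rho(\xi+\zeta)\,d\xi=\int K_{-\rho}(\xi+\zeta)\,\mathcal LK_\rho(\xi)\,d\xi=I_{-\rho}.
$$
Hence $\Delta_\infty(W)=0$.

*Showing $M_n=O_P(1)$.* In both examples $\det\pi\ne0$ almost surely, $\pi$ is Lipschitz on the bounded range of $Z$, and $q_z\ge1/4$. The laws are therefore jointly smooth alternatives. Each $p_{ab}$ is Lipschitz and bounded away from zero, and so is each $p_{ab}/m$.

For Example 1, Lemma S1 with $d=2$ gives $R_n=O(B_n)=O(\sqrt n)$. Then (S3) gives $U_n=O_P(\sqrt n)$. Applying (S2) to the summand of $V_n$ shows that $V_n/n$ converges. Its limit is positive, because a stratum occupies both rows and both columns with positive probability. For Example 2, apply the same argument to the retained observations, whose table is $p/m$. ∎

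### S1.3 Proof of Theorem 3

Let $F=F_z$ now denote the conditional distribution function, and put $C=Fq-F_xF_y$, where subscripts $x,y$ denote partial derivatives. The rectangle with rows $(0,x],(x,x']$ and columns $(0,y],(y,y']$ has
$$
m=F(x',y'),\qquad D=F(x,y)F(x',y')-F(x,y')F(x',y).
$$
Fix $(x_0,y_0)\in(0,1]^2$. Under either hypothesis,
$$
\mathbb E[D\,\phi_Z(m)]=0\quad\text{for all }0<x<x'\le x_0,\ 0<y<y'\le y_0,\tag{S5}
$$
with the following choices of $\phi_z$.

- In case 1, take $\phi_z=\log$. The weight $w_\eta$ has degree exactly $\eta-2$, so the weights span all polynomials. These approximate the logarithm uniformly on the range of $m$, which is bounded away from zero.
- In case 2, take $\phi_z(m)=w_4(m/F_0)/F_0$, where $F_0=F_z(x_0,y_0)$. Conditioning on $R=(0,x_0]\times(0,y_0]$ divides the table by $F_0$ and reweights the law of $Z$ proportionally to $F_0$.

Apply $\partial_x\partial_y\partial_{x'}\partial_{y'}$ to (S5). Only $F,F_x,F_y,q$ and two derivatives of $\phi_z$ appear. They are continuous and locally bounded uniformly in $z$, so derivatives and limits pass through the expectation. We have
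$$
\partial_x\partial_yD=q(x,y)F(x',y')-F_x(x,y')F_y(x',y).
$$
As $x,x'\to x_0$ and $y,y'\to y_0$, this tends to $C(x_0,y_0)$. Its derivatives $\partial_{x'}$, $\partial_{y'}$ and $\partial_{x'}\partial_{y'}$ all tend to zero. Therefore
$$
\mathbb E\big[C\{\phi_Z'(F)q+\phi_Z''(F)F_xF_y\}\big]=0\quad\text{at }(x_0,y_0).
$$
In case 1 the expression in braces equals $C/F^2$. In case 2 it equals $-C/(2F^3)$, because $w_4'(1)=-1/2$ and $w_4''(1)=1/2$. In both cases $C(x_0,y_0)=0$ almost surely.

By taking rational points and using continuity, almost surely $\partial_x\partial_y\log F=C/F^2$ vanishes everywhere. Integrating over $[x,1]\times[y,1]$ gives $F(x,y)=F(x,1)F(1,y)$. ∎

### S1.4 Proof of Theorem 4

By Lemma S2, $\Delta_\infty(W_{s,t})=0$. Thus $\mathbb E[\delta/m]=0$ for $\sigma,\tau\in[0,1)$, with $m$ as in (3). Since $m\ge st$, we may differentiate under the expectation. The value and the $\tau$-derivative at $\tau=0$ give
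$$
\mathbb E\frac{\delta}{1-\sigma u}=0,\qquad
\mathbb E\frac{\delta v}{1-\sigma u}=\mathbb E\frac{\sigma\delta^2}{(1-\sigma u)^2}.
$$
Expand in powers of $\sigma$. The first identity gives $\mathbb E[\delta u^k]=0$ for all $k\ge0$, so $\mathbb E[\delta\mid u]=0$. The second gives, for $k\ge1$,
$$
\mathbb E[\delta^2u^{k-1}]=\frac1k\,\mathbb E[\delta vu^k]=\int_0^1a^{k-1}\,\mathbb E[\delta v\,1\{u>a\}]\,da.
$$
The two sides of (5) are thus finite signed measures on $[0,1]$ with equal moments, and they coincide.

If the law of $u$ is singular, take $E$ in (5) to be a Lebesgue null set carrying it. If $v$ is a function of $u$, the integrand in (5) vanishes because $\mathbb E[\delta\mid u]=0$. Either way, $\mathbb E\delta^2=0$. ∎

### S1.5 Proof of Theorem 5

By (3), $\Gamma(s,t)=\Delta_4(W_{s,t})/(st)=\mathbb E[\delta w_4(m)]$ has degree at most two in each variable. By (4), $\partial_s\partial_t\Gamma(1,1)=-\mathbb E\delta^2/2$. Every quadratic $g$ satisfies
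$$
g'(1)=\frac92\sum_{i=1}^3c_i\,\frac i3\,g(i/3).
$$
Applying this in both variables proves (6). Since $\sum|c_ic_l|=16$, one of the nine windows has
$$
|\Delta_4(W)|\ge\mathbb E\delta^2/648.\tag{S6}
$$
Under joint smoothness, $p$ is Lipschitz with a constant independent of $W$, because Hellinger distance controls total variation. Hence $R_n\le CB_n$ simultaneously for all windows.

*Part 1.* Under CI, $D=0$ in every window. By (S1), $\sup_W|\mathbb E[U_n\mid\mathbf Z]|\le CB_n=o_P(\sqrt n)$. Let $\lambda_j$ be the threshold at the $j$th point. As $\lambda_j\ge\sqrt n$, this supremum is below $(1-2^{-1/2})\lambda_j$ for all $j$ with probability tending to one.

Given $\mathbf Z$, $U_n$ is a sum of at most $n/4$ independent terms in $[-1,1]$. Hoeffding's inequality gives
$$
P\big(|U_n-\mathbb E[U_n\mid\mathbf Z]|>\lambda_j/\sqrt2\ \big|\ \mathbf Z\big)\le2e^{-\lambda_j^2/n}=\frac{\alpha}{9j(j+1)}.
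$$
The sum over the nine windows and over all $j$ is at most $\alpha$.

*Parts 2 and 3.* A fixed alternative has $\mathbb E\delta^2>0$ at some dyadic point. By (S6) and Theorem 1, one of its windows has $|U_n|$ of order $n$, while its threshold is of order $\sqrt n$. Under the assumptions of part 3, (S3) and (S6) give $|U_n|\ge n\,\mathbb E\delta^2/648-O_P(\sqrt n)$ in one of the nine windows, which again exceeds the threshold with probability tending to one.

*Part 4.* We may assume $n=\eta T$. Condition on the covariates and relabel so that $z_1<\dots<z_n$. The strata are consecutive blocks. Write $i'=n+1-i$.

For each stratum $S$ in the lower half, toss an independent fair coin. On heads, exchange $(X_i,Y_i)$ with $(X_{i'},Y_{i'})$ for all $i\in S$. This changes neither the test nor the law of the data under $\epsilon=0$. Under that law the variables $r(X_i)r(Y_i)$ are iid uniform signs. After the exchanges, the likelihood ratio of a pair of strata therefore has second moment
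$$
\frac12\prod_{i\in S}(1+\epsilon^2z_i^2)(1+\epsilon^2z_{i'}^2)+\frac12\prod_{i\in S}(1+\epsilon^2z_iz_{i'})^2
=1+\frac{\epsilon^2}2\sum_{i\in S}(z_i+z_{i'})^2+O(\epsilon^4).
$$
An unpaired middle stratum contributes $1+O(\epsilon^2)$. The second moment of the full likelihood ratio is thus at most
$$
\exp\Big\{\epsilon^2\sum_i(z_i+z_{i'})^2+O(\epsilon^2+n\epsilon^4)\Big\}.
$$
Each order statistic of a uniform sample on $[-1,1]$ has variance at most $1/(n+2)$, and $z_i+z_{i'}$ has mean zero. Hence $\mathbb E\sum_i(z_i+z_{i'})^2\le4$. When $n\epsilon_n^4\to0$, the second moment tends to one in probability. The conditional total variation distance then tends to zero in probability, and bounded convergence completes the proof. ∎
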